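# Collapse of Minimum Classification Error Learning for Gaussian Classifiers with a Constant Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the means of a Gaussian classifier are trained by minimum classification error/generalized probabilistic descent (MCE/GPD), they keep separating after the decision boundary is in place. This paper determines where this mean drift leads. We take two equiprobable Gaussian classes with a known common spherical covariance, in any fixed dimension. The online algorithm uses Gaussian smoothing and a constant step size ε, and starts at the true means. As ε → 0, the error, averaged over windows of order ε⁻⁵ iterations, follows an explicit deterministic curve. The curve starts at the Bayes error, stays bounded away from 1/2 up to a finite time, and then jumps to 1/2. The jump occurs when the largest possible move of the threshold reaches the distance between the true means. On every longer polynomial time scale the average error tends to 1/2, and the distance between the learned means grows only with the logarithm of time. In one dimension it stops, on these scales, at √2 times its critical value.**

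***Index Terms*—Discriminative learning, generalized probabilistic descent, mean drift, minimum classification error, phase transition, stochastic averaging.**

## I. Introduction

MCE/GPD designs a classifier by stochastic gradient descent on a smoothed count of its errors [2]. Afify, Li, and Jiang [1] analyzed it for the means of two scalar Gaussian classes. Following [3], they replaced the random parameters by their expectations. In the resulting equations the threshold converges to its optimum while the means separate without bound. They called this effect *mean drift*, and showed that it increases the one-step variance of the threshold.

Mean drift therefore undermines the approximation that predicts it, and one may ask how it ends in the actual algorithm. General results on constant-step stochastic gradient descent place the long-run iterates near a minimizer or a critical set [4], [5]. They assume a strongly convex or coercive objective, and the MCE objective is neither.

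We answer the question for the stochastic recursion itself, started at the true means, in any fixed dimension $d$ and in the limit $\epsilon\to0$. The contributions are the following.

- A formula for the stationary law of the threshold when the means are a distance of order $1/\epsilon$ apart. The corresponding measure of time spent is finite exactly up to a critical distance.
- The limiting learning curve on the scale of $\epsilon^{-5}$ iterations. It jumps to chance level at a deterministic time, given by explicit integrals.
- The law of the drift on all later polynomial time scales. It is logarithmic in time, and it saturates if and only if $d=1$.

Section II sets up the algorithm and Section III states the results. Section IV evaluates them for the example of [1], Section V relates them to other work, and Section VI concludes. The proofs are in the appendices.

## II. Algorithm Formulation

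The classes $C_0,C_1$ are equiprobable, with laws $\mathcal N(\theta_j,\sigma^2I_d)$ and $\theta_0\ne\theta_1$. Rescaling the data replaces $\epsilon$ by $\epsilon/\sigma^2$, so we set $\sigma=1$. Choose coordinates with $\theta_1=-\theta_0=(a,0,\dots,0)$ and $a>0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

Each iteration draws a fresh sample $x$, with label $y=1$ for $C_1$ and $y=-1$ for $C_0$. For learned means $\mu_0,\mu_1$ put
$$w=\mu_1-\mu_0,\qquad m=\tfrac12(\mu_0+\mu_1),\qquad z=w\cdot(x-m),\qquad \eta=\epsilon y\phi(z).$$
The classifier outputs the sign of $z$, and the smoothed loss is $\Phi(-yz)$. With primes denoting updated values, a gradient step is
$$\mu_1'=\mu_1+\eta(x-\mu_1),\qquad \mu_0'=\mu_0-\eta(x-\mu_0).\tag{1}$$
For $d=1$ this is equation (5) of [1]. Equivalently,
$$w'=w+2\eta(x-m),\qquad m'=m-\eta w/2.\tag{2}$$

We start from $\mu_j=\theta_j$, which is the Bayes classifier. At iteration $n$, let $e_n$ be the true error, let $r_n=|w_n|$, and let $\kappa_n=\epsilon r_n/2$ be the scaled distance. The *threshold* $t_n$ is the first coordinate of $m_n$. We will use
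$$p(t)=\phi(a)e^{-t^2/2}\cosh at,\qquad q_y(t)=\frac{e^{yat}}{2\cosh at},\qquad e(t)=\frac12-\frac12\int_{t-a}^{t+a}\phi.\tag{3}$$
These are the density of the first coordinate of $x$, the posterior of the label, and the error of thresholding that coordinate at $t$. The Bayes error is $e_B=e(0)$. Throughout, $a$ and $d$ are fixed.

## III. Algorithm Analysis

### A. Threshold Analysis

For large $r$, only samples within $O(1/r)$ of the boundary have an appreciable effect. They arrive at a rate proportional to $p(t)/r$, and each moves the threshold by about $-\kappa y\phi(z)$. This motivates the operator
$$A_\kappa f(t)=\frac1\kappa\sum_{y=\pm1}q_y(t)\int_{\mathbb R}\big[f(t-\kappa y\phi(z))-f(t)\big]\,dz.\tag{4}$$
Call a finite measure $\nu$ *stationary* if $\int A_\kappa f\,d\nu=0$ for all $f\in C_c^1(\mathbb R)$. Put
$$\psi(\lambda)=\int_{\mathbb R}\big(e^{\lambda\kappa\phi(z)}-1\big)\,dz.\tag{5}$$
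Let $\alpha(\omega)$ be the continuous argument of $\psi(i\omega)/(i\omega)$ with $\alpha(0)=0$, and define $\ell$ by
$$\ell(0)=0,\qquad \ell'(\omega)=-\frac{\pi}{4a^2}\int_{\mathbb R}\alpha(u)\,\operatorname{sech}^2\frac{\pi(\omega-u)}{2a}\,du.\tag{6}$$

*Theorem 1:* For each $\kappa>0$ there is exactly one stationary probability law $\nu_\kappa$. It is proportional to $\cosh(at)\,\rho(dt)$, where $\rho$ has characteristic function $e^{\ell}$. Moreover,
$$Z(\kappa):=\int\frac{d\nu_\kappa}{p}<\infty\quad\Longleftrightarrow\quad\kappa\le\kappa_c:=2\sqrt{2\pi}\,a.\tag{7}$$
On $(0,\kappa_c]$, the functions $Z$ and $\mathcal E(\kappa):=Z(\kappa)^{-1}\int (e/p)\,d\nu_\kappa$ are bounded and continuous. They satisfy $\mathcal E>e_B$, $\mathcal E(0+)=e_B$, and $\sup\mathcal E<1/2$.

The proof is in Appendix A. The threshold waits at $t$ for a time proportional to $1/p(t)$, so $\mathcal E$ is a time-averaged error. The condition $\kappa=\kappa_c$ says that the largest move, $\kappa\phi(0)$, equals $|\theta_1-\theta_0|$.

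### B. Error Analysis

Define
$$D(\kappa)=a+\frac{4d-5}{4\sqrt\pi}\,\kappa,\qquad S(\kappa)=\int_0^\kappa\frac{8k^3Z(k)}{D(k)}\,dk,\qquad s_c=S(\kappa_c).\tag{8}$$
For $d\ge2$, $D$ is positive. For $d=1$ its only zero is $\sqrt2\,\kappa_c$. Hence $s_c$ is finite in every dimension. Let $K(s)=S^{-1}(\min\{s,s_c\})$.

*Theorem 2:* In the setting of Section II, fix $s>0$. As $\epsilon\to0$, in probability,
$$\kappa_{\lfloor s\epsilon^{-5}\rfloor}\to K(s),\qquad \epsilon^5\sum_{n<s\epsilon^{-5}}e_n\to\int_0^s\bar e(u)\,du,\tag{9}$$
where
$$\bar e(u)=\begin{cases}\mathcal E(K(u)),&u\le s_c,\\ 1/2,&u>s_c.\end{cases}\tag{10}$$

The proof is in Appendices B and C. By Theorem 1, the curve $\bar e$ starts at $e_B$ and jumps at $s_c$. The jump arises because $Z$ is still finite at $\kappa_c$ and infinite beyond it. In the original units, the collapse occurs at
$$|\mu_1-\mu_0|\sim 2\sqrt{2\pi}\,\sigma^2|\theta_1-\theta_0|/\epsilon.$$

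Neither this distance nor the size of the jump depends on $d$. The time does, since noise in the uninformative coordinates speeds up the drift. Dominated convergence in (8) gives $d\,s_c\to8\sqrt\pi\int_0^{\kappa_c}k^2Z(k)\,dk$ as $d\to\infty$.

### C. Drift Analysis

*Theorem 3:* In the setting of Section II, fix $\gamma>5$ and let $N=\lfloor\epsilon^{-\gamma}\rfloor$. As $\epsilon\to0$, in probability, $N^{-1}\sum_{n<N}e_n\to1/2$ and
$$\frac{\kappa_N}{\kappa_c}\to\begin{cases}(\gamma-1)/4,&d\ge2,\\ \min\{(\gamma-1)/4,\ \sqrt2\},&d=1.\end{cases}\tag{11}$$

The proof is in Appendix D. Since $\gamma\sim\log N/\log(1/\epsilon)$, the drift after the collapse is logarithmic in time. For the scalar algorithm of [1] it stops at $\gamma=1+4\sqrt2$.

### D. Discussion of Assumptions and Results

The deterministic equations of [1], started at the true means, give the Bayes error at every iteration. Theorem 2 shows that this prediction is correct on average for $n=o(\epsilon^{-5})$ and fails at order $\epsilon^{-5}$. A smaller step size postpones the collapse but leaves its limiting size unchanged.

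The error statements concern averages over iterations. All limits take $\epsilon\to0$ on polynomial horizons, and we make no claim about $n\to\infty$ at fixed $\epsilon$. Other initializations, learned variances, reused training data, and hidden Markov models are not covered.

## IV. Numerical Illustration

The simulation in [1] has $d=1$, $a=1/2$, and $\epsilon=0.01$. For these values the critical distance $2\kappa_c/\epsilon$ is about $501$. Since $D\le a$ and $Z\ge\sqrt{2\pi}$, equation (8) gives $s_c\ge2\sqrt{2\pi}\,\kappa_c^4/a>395$, so $s_c\epsilon^{-5}>3.9\times10^{12}$.

These figures are evaluations of the limit formulas, not simulation results. They are consistent with the close agreement between theory and simulation that [1] reports over $10^4$ iterations.

## V. Links to Other Analyses of Stochastic Learning

Biehl, Ghosh, and Hammer [6] describe diverging prototypes in learning vector quantization through deterministic equations in a high-dimensional limit. In a similar limit, Kühn, Thelge, and Rosenow [7] study softmax learning with noiseless labels. Their updates also concentrate near the boundary as the weights grow, but the error keeps decreasing. Here the threshold remains random in the limit, and its jumps decide the outcome.

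Wojtowytsch [8] examines the integrability of invariant measures in diffusion models of gradient descent with vanishing noise. The mechanism behind (7), rare visits to states with long holding times, is that of Bouchaud's trap model [9]. Averaging over a null-recurrent fast motion is studied in [10]. In our problem the slow variable itself carries the fast one across the point where its invariant measure becomes infinite.

The proofs use the occupation-measure method of Kurtz [11] and drift estimates in the spirit of Hajek [12]. The stationary identity for $t^2$ in Appendix A is a fluctuation-dissipation relation of the kind given by Yaida [13].

## VI. Summary

For two Gaussian classes and a vanishing constant step size, mean drift takes MCE/GPD from the Bayes classifier to chance level in $(s_c+o(1))\epsilon^{-5}$ iterations. The transition of the time-averaged error is discontinuous and occurs at an explicit distance between the means. On later polynomial scales the drift is logarithmic, and in one dimension it stops. These results give a quantitative reason to limit the distance between the means, as proposed in [1].

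## Appendix A

We prove Theorem 1. The letters $c,C$ denote positive constants. Since $|A_\kappa f|\le\operatorname{Lip}(f)$, dominated convergence extends the stationarity identity to bounded Lipschitz $f$. Truncation extends it to $t^2$ and $e^{\lambda t}$ when $\nu$ has all exponential moments.

*Existence.* Restrict the integral in (4) to $|z|\le k$. The resulting operator is a multiple of $P-I$ for a Feller transition kernel $P$. It maps $t^2$ to a function at most $C-c|t|$, uniformly in $k\ge1$. The Krylov–Bogolyubov construction gives invariant laws with uniformly bounded first moments. Any weak limit as $k\to\infty$ is stationary.

*Uniqueness and the formula.* Let $\nu$ be a stationary probability law, and let $\rho$ be the probability law proportional to $\nu/\cosh at$. Then $R(\lambda)=\int e^{\lambda t}d\rho$ is bounded and continuous on $|\operatorname{Re}\lambda|\le a$, and analytic inside. Testing with $e^{\lambda t}$ for imaginary $\lambda$ gives
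$$R(\lambda+a)\psi(-\lambda)+R(\lambda-a)\psi(\lambda)=0.\tag{12}$$
For $\hat\rho(\zeta)=R(i\zeta)$ this reads $\hat\rho(\omega-ia)=e^{2i\alpha(\omega)}\hat\rho(\omega+ia)$.

We have $\operatorname{Re}\psi(i\omega)<0$ for $\omega\neq0$. The Riemann–Lebesgue lemma on $1\le z\le2$ then gives $\operatorname{Re}\psi(i\omega)\le-c$ for $|\omega|\ge1$. Also $|\psi(i\omega)|\le\kappa|\omega|$, and all derivatives of $\psi(i\omega)$ are bounded. Hence $\alpha$ is odd and smooth with bounded derivatives, $0<\alpha<\pi$ for $\omega>0$, and
$$\pi-\alpha(\omega)\ge\sin\alpha(\omega)\ge c/\omega\qquad(\omega\ge1).$$

Let $h$ be the bounded harmonic function on $|\operatorname{Im}\zeta|<a$ with $h(\omega\mp ia)=\pm\alpha(\omega)$. Its gradient is bounded, and it vanishes on the real axis. Let $\ell$ be the analytic function with imaginary part $h$ and $\ell(0)=0$. Differentiating the Poisson kernel of the strip gives (6).

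By reflection, $\ell(\omega-ia)-\ell(\omega+ia)=2i\alpha(\omega)$. Thus $Q=\hat\rho e^{-\ell}$ takes equal values on the two edges, and extends to an entire function of period $2ia$. It is therefore a Laurent series in $e^{\pi\zeta/a}$.

The kernel in (6) has mass $1/a$ and a finite first moment, so $-\ell(\omega)=a^{-1}\int_0^{|\omega|}\alpha+O(1)$. Since $\int_0^\infty(\pi-\alpha)=\infty$, we get $Q(\zeta)=o(e^{\pi|\operatorname{Re}\zeta|/a})$. All nonconstant Laurent coefficients vanish, and $Q=1$.

*Divergence.* Suppose that $\kappa>\kappa_c$ and $Z(\kappa)<\infty$. Then $\int e^{t^2/2}d\rho<\infty$, so $R(\lambda)\le Ce^{\lambda^2/2}$ and (12) holds for real $\lambda$. Choose $H$ with $2a<H<\kappa\phi(0)$. For large $\lambda$ we have $\psi(\lambda)/|\psi(-\lambda)|\ge e^{H\lambda}$. Iterating (12) gives $\log R(2aj)\ge Haj^2-O(j)$, which contradicts $\log R(2aj)\le2a^2j^2+O(1)$.

*Finiteness.* Put $V_\beta(t)=e^{\beta t^2/2}$ for $0<\beta\le1$. We claim that
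$$A_\kappa V_\beta\le C_\beta-2V_\beta\qquad(0<\kappa\le\kappa_c/\beta).\tag{13}$$
By convexity the left side increases with $\kappa$, so take $\kappa=\kappa_c/\beta$. The jump length is then $J=(2a/\beta)e^{-z^2/2}$. By symmetry it suffices to consider $t\to+\infty$.

Outward jumps contribute at most
$$\int e^{-2at}\big(e^{\beta tJ+\beta J^2/2}-1\big)\,dz$$
to $\kappa A_\kappa V_\beta/V_\beta$. The integrand tends to zero for $z\ne0$. By convexity in $J$ it is at most $e^{2a^2/\beta}e^{-z^2/2}$, so the integral tends to zero. Inward jumps contribute $q_1(t)\int(e^{-\beta tJ+\beta J^2/2}-1)\,dz$, which tends to $-\infty$. This proves (13).

Let $\kappa\le\kappa_c$ and $f=\min(V_1,M)$. Then $A_\kappa f\le A_\kappa V_1$ where $V_1<M$, and $A_\kappa f\le0$ elsewhere. Integrating and letting $M\to\infty$ gives $\int V_1\,d\nu_\kappa\le C$.

Since $1/p=o(V_1)$, the function $1/p$ is uniformly integrable for these laws. Hence $Z$ is bounded and the laws $\nu_\kappa/(Zp)$ are tight, which gives $\sup\mathcal E<1/2$. Tightness and uniqueness give continuity in $\kappa$. Finally,
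$$A_\kappa t^2=-2t\tanh at+\kappa/(2\sqrt\pi),\tag{14}$$
so $\int t\tanh at\,d\nu_\kappa=\kappa/(4\sqrt\pi)$. Thus $\nu_\kappa\ne\delta_0$, and $\nu_\kappa\to\delta_0$ as $\kappa\to0$. The remaining claims about $\mathcal E$ follow. ∎

## Appendix B

This appendix controls the initial phase and the last $d-1$ coordinates, and derives the one-step expansions.

Split off first coordinates as $w=(v,W)$, $m=(t,M)$, and $x=(x_1,\xi)$. Put $X=W/v$ and $Y=M-tX$, so that the line through the learned means is $\xi=Y+x_1X$. For $d=1$ take $X=Y=0$. From now on $\kappa$ denotes $\epsilon v/2$. Under (15) below, this differs from $\epsilon r/2$ by a factor $1+O(\epsilon^{4/5})$.

Write $E_n$ for expectation given the first $n$ samples, $\Delta$ for a forward increment, and $p_n=p(t_n)$. Put
$$L=\log(1/\epsilon),\qquad n_1=\lceil\epsilon^{-4}\rceil,\qquad g_n=(1+\epsilon n)^{1/4}.$$
Fix $\bar\gamma>5$ and $\bar\kappa>0$. Let $\tau$ be the first $n$ at which $n\ge\epsilon^{-\bar\gamma}$, or $\kappa_n\ge\bar\kappa$, or one of the following conditions fails:
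$$\begin{aligned}&\text{all samples so far have }|x|\le L,\qquad |X|\le\epsilon^{2/5},\qquad |Y|\le\epsilon^{1/10};\\&|t|\le a/2\ \text{ and }\ a\le r\le Lg_n\quad\text{if }n\le n_1;\\&|t|\le3L\ \text{ and }\ r\ge\epsilon^{-2/3}\quad\text{if }n>n_1.\end{aligned}\tag{15}$$
Before $\tau$, $v$ changes by $O(\epsilon L)$ per step and $|v|\ge a/2$, so $v$ stays positive. An event is *overwhelming* if it fails with probability $O(\epsilon^k)$ for every $k$.

*Lemma 1:* Let $U_n$ be an adapted vector process with $U_0=0$. Let $\lambda_n\in[0,1]$ be adapted, and let $B>0$ and $b_n\ge0$ be deterministic with $\sum b_n\le C$. Suppose that, before a stopping time $T\le\tau$,
$$|\Delta U_n|\le B,\qquad |E_n\Delta U_n+\lambda_nU_n|\le(\lambda_n+b_n)B,\qquad E_n|\Delta U_n|^2\le(\lambda_n+b_n)B^2.$$
Then for each $\delta>0$ the event $\max_{n\le T}|U_n|\le\epsilon^{-\delta}B$ is overwhelming.

*Proof:* For $G=(B^2+|U|^2)^k$, Taylor's formula gives
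$$E_n\Delta G\le(B^2+|U|^2)^{k-1}\big[-2k\lambda_n|U|^2+C_k(\lambda_n+b_n)B(B+|U|)\big]\le C_k'(B^{2k}+b_nG).$$
Stop also when $|U|$ first exceeds $\epsilon^{-\delta}B$. Gronwall's inequality bounds the stopped expectation of $G$ by $O(\epsilon^{-\bar\gamma}B^{2k})$. The failure probability is therefore $O(\epsilon^{2k\delta-\bar\gamma})$. ∎

Write $U_n\prec B_n$, or $U_n=O_\prec(B_n)$, if for each $\delta>0$ it is overwhelming that $|U_n|\le\epsilon^{-\delta}B_n$ up to time $\tau$.

In applying Lemma 1, we multiply the increments by the indicator of $|x|\le L$, and we stop if an earlier $\prec$ bound fails. The remainder estimates below then hold surely, up to factors $\epsilon^{-\delta}$. The indicator changes the conditional means of the main terms by $O(\epsilon^k)$ for every $k$, which is absorbed by adding $\epsilon^{\bar\gamma}$ to $b_n$ up to the horizon. It thus suffices to check the hypotheses with $\prec$ in place of $\le$.

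*Lemma 2:* For each $\delta>0$ the following events are overwhelming.

1. Conditions (15) hold for all $n\le\tau$. In particular, $\tau>n_1$.
2. For all $n_1\le i<j\le\tau$: if $D(\kappa_n)\ge\delta$ on $[i,j)$, then $\kappa_j\ge(1-\delta)\kappa_i$; if $D(\kappa_n)\le-\delta$ on $[i,j)$, then $\kappa_j\le(1+\delta)\kappa_i$.

*Proof:* Let $n<\tau$. By (15),
$$\hat t:=\frac{w\cdot m}{r}=\frac{t(1+|X|^2)+X\cdot Y}{\sqrt{1+|X|^2}}=t+O(\epsilon^{1/2}),\qquad \hat a:=\frac{av}{r}=a+O(\epsilon^{1/2}).$$
The pair $(y,z)$ has density $\phi(\hat t-y\hat a+z/r)/(2r)$. Hence $E_n|\eta|\asymp\epsilon p_n/r$ and $E_n\eta^2\asymp\epsilon^2p_n/r$. With $\tilde r=\sqrt{1+r^2}$, Gaussian integration gives
$$E_n[y\phi(z)]=\frac1{2\tilde r}\sum_yy\,\phi\Big(\frac{r(\hat a-y\hat t)}{\tilde r}\Big),\qquad E_n[yz\phi(z)]=\frac r{2\tilde r^3}\sum_y(\hat a-y\hat t)\,\phi\Big(\frac{r(\hat a-y\hat t)}{\tilde r}\Big).\tag{16}$$
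From (2),
$$\Delta(r^2)=4\eta z+4\eta^2|x-m|^2,\qquad E_n\big[|x-m|^2\,\big|\,y,z\big]=z^2/r^2+d-1+O(\epsilon^{1/5}).\tag{17}$$
The last term is the squared distance from the true class mean to the line through the learned means. We also have $E_n|\Delta(r^2)|^k\le C_k\epsilon^kp_n/r$ for $k\ge1$.

*Step 1: the initial phase.* For $n<n_1$, (16) gives $E_n\Delta t=-\lambda_n\hat t$ with $\lambda_n\asymp\epsilon$. Moreover $|\Delta t|\le\epsilon r$ and $E_n(\Delta t)^2\le C\epsilon^2r$. Apply Lemma 1 for each horizon $n\le n_1$, with $B=\sqrt{\epsilon g_n}$. A union bound gives $t_n\prec\sqrt{\epsilon g_n}=O(\epsilon^{1/8})$.

Next, $E_n[yz\phi(z)]\asymp r^{-2}$ and $\epsilon r=o(1)$. Thus (17) gives $E_n\Delta(r^4)\asymp\epsilon$ and $E_n(\Delta(r^4))^2\le C\epsilon^2r^3$. Lemma 1, with $\lambda_j=0$ and $b_j=1/n$ for $j<n$, bounds the martingale part of $r_n^4$ by $O_\prec(\epsilon^{1/2}g_n^{7/2})$. Therefore
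$$r_n^4=16a^4+\Theta(\epsilon n)+o(g_n^4).$$
This verifies the second line of (15) and gives $r_n\asymp g_n$.

*Step 2: the transverse coordinates.* Put $u=t/v$, $h=2\eta/v$, and $\chi=\xi-x_1X$. Equation (2) gives the exact relations
$$u'=(u-\eta/2)\,v/v',\qquad \Delta X=2\eta(\chi-Y)/v',\qquad \Delta Y=-2\eta u'(\chi-Y).\tag{18}$$
Here $\chi\prec1$ and $v/v'=1+O_\prec(|h|)$. Given $y$, the Gaussian variables $\chi$ and $z$ are uncorrelated, so $E_n[\chi\mid y,z]=-yaX$.

By Step 1 and (15), $u,u'\prec\bar u$, where $\bar u=\sqrt{\epsilon/g_n}$ for $n<n_1$ and $\bar u=\epsilon^{2/3}$ afterwards. In both cases $\epsilon\le\bar u\le\epsilon^{1/2}$.

Define $\tilde X=X-4uY/v$ and $\tilde Y=(1+2u^2)Y$. From (18),
$$\Delta(4uY/v)=-hY+O_\prec(|h|\bar u),\qquad \Delta(2u^2)=-2\eta u+\eta^2/2+O_\prec(|\eta|\bar u^2).$$
Consequently
$$\Delta\tilde X=h\chi+O_\prec(|h|\bar u),\qquad \Delta\tilde Y=-\tfrac12\eta^2Y-\eta(2u-\eta)\chi+O_\prec(|\eta|\bar u^2).$$
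We have $E_n[h\chi]=-aE_n|h|\,X$ and $X-\tilde X\prec\epsilon^{1/2}$. Lemma 1 with $\lambda_n=aE_n|h|$ and $B=\epsilon^{1/2}$ gives $X\prec\epsilon^{1/2}$.

Now take $\lambda_n=E_n\eta^2/2\asymp\epsilon E_n|\eta|$. The bound on $X$ gives
$$E_n\Delta\tilde Y+\lambda_n\tilde Y\prec\lambda_n\bar u\,\epsilon^{-1/2},\qquad E_n|\Delta\tilde Y|^2\prec\lambda_n\epsilon.$$
For $n\ge\epsilon^{-2}$ we have $\bar u\epsilon^{-1/2}\le\epsilon^{1/8}$. For $n<\epsilon^{-2}$ we have $\lambda_n\le C\epsilon^2/g_n$, and these bounds sum to $O(\epsilon^{1/4})$, so they can be placed in $b_nB$. Lemma 1 with $B=\epsilon^{1/8}$ gives $Y\prec\epsilon^{1/8}$. Together with the Gaussian tail bound for the samples, this verifies the first line of (15).

*Step 3: the late phase.* For $n_1\le n<\tau$, the density of $(y,z)$ equals
$$\frac{p_nq_y(t)}{r}\big(1+O(L\epsilon^{1/2})\big)\exp\Big(O(L|z|/r)-\frac{z^2}{2r^2}\Big).$$
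Since $\Delta t=-\kappa y\phi(z)$, it follows that
$$E_n\Delta f(t)=\tfrac12\epsilon p_n\big[A_\kappa f(t)+O(HL\epsilon^{1/2})\big]\tag{19}$$
whenever $q_y(t)|f(t-\kappa y\phi(z))-f(t)|\le H\kappa\phi(z)$ for all $y,z$. We may take $H=O(1)$ for Lipschitz $f$ and $H=O(L)$ for $f=t^2$. For $f=V_\beta$ and $\kappa\le\kappa_c/\beta$ we may take $H=O(LV_\beta(t))$, because the outward label has $q_y\le e^{-2a|t|}$.

Equations (16) and (17) give
$$E_n\Delta(r^4)=8\epsilon p_n\big[a-t\tanh at+(d-1)\kappa/\sqrt\pi+o(1)\big].$$
By (14) and (19), the term $t\tanh at$ cancels in the drift of
$$\Gamma=\epsilon^4(r^4-8t^2)/16=\kappa^4(1+o(1)).$$
With the moment bounds following (17), we obtain, uniformly,
$$E_n\Delta\Gamma=\tfrac12\epsilon^5p_n[D(\kappa)+o(1)],\qquad E_n(\Delta\Gamma)^2\le C\epsilon^9r^2p_n,\qquad E_n|\Delta\Gamma|\le C\epsilon^4p_n.\tag{20}$$

Let $\zeta=\Delta\Gamma/\Gamma$ and $k=L^2$. On $|x|\le L$ we have $k\zeta=o(1)$, so $(1+\zeta)^{\mp k}\le1\mp k\zeta+2k^2\zeta^2$. The right side is positive for every $\zeta$. By (20),
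$$E_n\zeta=8\epsilon p_nr^{-4}[D(\kappa)+o(1)],\qquad E_n\zeta^2\le C\epsilon p_nr^{-6}.$$
Hence $\Gamma^{\mp k}$, set to zero after a sample with $|x|>L$, is a supermartingale while $\pm D\ge\delta$. The maximal inequality and a union bound over $i$ prove part 2.

Since $D(0)>0$ and $r_{n_1}\asymp\epsilon^{-3/4}$, part 2 keeps $r$ above $\epsilon^{-2/3}$. Finally, if $|t|\ge2L$ and $|x|\le L$, then $|z|\ge r$, so $|\Delta t|\le\bar\kappa\phi(\epsilon^{-2/3})$. All other steps are at most $\bar\kappa$, so $|t|$ cannot reach $3L$ within the horizon. ∎

## Appendix C

We prove Theorem 2. Sums start at $n_1$. Take $\bar\kappa$ such that $D>0$ on $[0,\bar\kappa]$. Let $T\le\tau$ be a stopping time with $\kappa_n\le k$ for $n<T$.

The last increment of $\Gamma$ is $o(1)$ in mean, since it is $O(\epsilon^3)$ when $|x|\le L$ and is polynomially bounded in $|x|$. Optional stopping in (20) therefore gives
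$$E\,\epsilon^5\sum_{n<T}p_n\le Ck^4+o(1).\tag{21}$$
By (20) and (21), the martingale part of $\Gamma$ has variance $O(\epsilon^2)$. Hence, uniformly in $n_1\le n\le\tau$,
$$\kappa_n^4=\tfrac12\epsilon^5\sum_{j<n}p_jD(\kappa_j)+o_P(1).\tag{22}$$
If $k\le\kappa_c/\beta$, then (13) and (19) give $E_n\Delta V_\beta\le\frac12\epsilon p_n(C-V_\beta)$. Stopping at $T$, or when $V_\beta$ first exceeds a given level, yields
$$\epsilon^5\sum_{n<T}p_nV_\beta(t_n)=O_P(1),\qquad \max_{n_1\le n\le T}V_\beta(t_n)=O_P(\epsilon^{-4}).\tag{23}$$

Now set $\bar\gamma=6$ and $\bar\kappa=6a$, which lies between $\kappa_c$ and $\sqrt2\kappa_c$. Let $T=\min\{\tau,\lfloor s\epsilon^{-5}\rfloor\}$, and define the random measure
$$\Lambda_\epsilon=\epsilon^5\sum_{n<T}p_n\,\delta_{(\kappa_n,t_n)}.$$
Equations (14), (19), and (21) bound $E\int(1+|t|)\,d\Lambda_\epsilon$. The pairs $(\Lambda_\epsilon,\kappa_T)$ are therefore tight. Let $(\Lambda,\kappa_\infty)$ be a subsequential limit in law.

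By (22), for continuous $G$ the integral $\frac12\int G(\kappa^4)D(\kappa)\,d\Lambda_\epsilon$ is, up to $o_P(1)$, a Riemann sum for $\int_0^{\kappa_T^4}G$. Thus the first marginal of $\Lambda$ has density $8\kappa^3/D(\kappa)$ on $[0,\kappa_\infty]$ and vanishes elsewhere.

For $G\in C_c^1(0,\infty)$ and $f\in C_c^1(\mathbb R)$, consider
$$\epsilon^4\sum_{n<T}G(\Gamma_n)\,\Delta f(t_n).$$
Summation by parts, (20), and (21) show that it is $O(\epsilon^3)$ in absolute mean. Its martingale part has variance $O(\epsilon^4)$. By (19), its compensator is $\frac12\int G(\kappa^4)A_\kappa f\,d\Lambda_\epsilon+o_P(1)$. Hence $\int G(\kappa^4)A_\kappa f\,d\Lambda=0$ almost surely. Disintegrating, using countable dense families of $G$ and $f$, and applying Theorem 1, we obtain
$$\Lambda(d\kappa,dt)=\mathbf 1_{\{\kappa\le\kappa_\infty\}}\frac{8\kappa^3}{D(\kappa)}\,d\kappa\,\nu_\kappa(dt).\tag{24}$$

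It remains to identify $\kappa_\infty$. We have $\int p^{-1}d\Lambda_\epsilon=\epsilon^5(T-n_1)\le s$. Lower semicontinuity, (7), and (24) imply $\kappa_\infty\le\kappa_c$ and $S(\kappa_\infty)\le s$. In particular $\kappa_\infty<\bar\kappa$, so $T=\lfloor s\epsilon^{-5}\rfloor$ with probability tending to one.

By (22), $\max_{n\le T}\kappa_n=\kappa_T+o_P(1)$. Apply (23) with $\beta=1$, stopping also when $\kappa_n$ first exceeds $\kappa_c$. Include the resulting sum in the joint limit and use a Skorokhod representation. On $\{\kappa_\infty<\kappa_c\}$, the integrals $\int V_1\,d\Lambda_\epsilon$ are then eventually bounded. Since $1/p=o(V_1)$, we get $S(\kappa_\infty)=s$ on this event. On its complement, $s_c\le s$. In both cases $\kappa_\infty=K(s)$.

Finally, for $n_1\le n<\tau$,
$$\tfrac12-e_n=\tfrac12\int_{\hat t-\hat a}^{\hat t+\hat a}\phi=\big(\tfrac12-e(t_n)\big)(1+o(1)).\tag{25}$$
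The function $(\frac12-e)/p$ is bounded and continuous. Hence (24) gives
$$\epsilon^5\sum_{n<T}\big(\tfrac12-e_n\big)\to\int_0^{K(s)}\big(\tfrac12-\mathcal E(\kappa)\big)S'(\kappa)\,d\kappa=\int_0^s\big(\tfrac12-\bar e(u)\big)\,du.$$
The first $n_1$ iterations contribute $O(\epsilon)$, which completes the proof. ∎

## Appendix D

We prove Theorem 3. Let $\kappa_*=\sqrt2\kappa_c$ if $d=1$, and $\kappa_*=\infty$ otherwise. Let $T_k$ be the first $n$ with $\kappa_n\ge k$. We first show that, in probability,
$$\frac{\log T_k}{L}\to1+\frac{4k}{\kappa_c}\qquad(\kappa_c<k<\kappa_*).\tag{26}$$
Take $\bar\kappa=k$ and $\bar\gamma=2+4k/\kappa_c$, so that (21)–(23) apply.

*Upper bound.* Put $\beta=\kappa_c/k$. Since $pV_\beta^{1/\beta}\ge\phi(a)$, equation (23) gives
$$\tau-n_1\le C\max_{n_1\le n<\tau}V_\beta(t_n)^{1/\beta-1}\sum_{n<\tau}p_nV_\beta(t_n)=O_P(\epsilon^{-1-4/\beta}).$$
By Lemma 2, $\tau=T_k$ with probability tending to one.

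*Lower bound.* Fix $k'\in(\kappa_c,k)$, $\beta>\kappa_c/k'$, and $\delta\in(0,1)$. Choose $z_0>0$ such that $J:=k'\phi(z_0)>2a/\beta$. Let $U(t)=\exp(\beta t^2/2+B|t|)$, and suppose $k'\le\kappa_n\le k$.

An outward jump never decreases $U$. With probability at least $c\epsilon p_ne^{-2a|t|}$, the jump is outward and has length at least $J$. By convexity, any jump decreases $U$ by at most $(\beta|t|+B)U|\Delta t|$, and $E_n|\Delta t|\le C\epsilon p_n$. Thus, for a large fixed $B$,
$$E_n\Delta U\ge\epsilon p_nU\Big[ce^{-2a|t|}\big(e^{(\beta|t|+B)J}-1\big)-C(\beta|t|+B)\Big]\ge\epsilon p_n.$$

Let $T'=\min\{\tau,T_{(k+k')/2}\}$. Let $T''$ be the first $n\ge T'$ with $U(t_n)\ge\epsilon^{\delta-4}$, or $\kappa_n<k'$, or $n=\tau$. A jump from below the level $\epsilon^{\delta-4}$ multiplies $U$ by at most $e^{O(\sqrt L)}$. Optional stopping gives
$$E\,\epsilon^5\sum_{T'\le n<T''}p_n\le\epsilon^{\delta-o(1)}.$$
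By (22), $\kappa_{T''}=(k+k')/2+o_P(1)$. So, with probability tending to one, $T''<\tau$ and $U(t_{T''})\ge\epsilon^{\delta-4}$.

On that event, every $t$ within distance one of $t_{T''}$ has $p(t)\le\bar p$, for a deterministic $\bar p=\epsilon^{(4-\delta)/\beta-o(1)}$. Run for $\lfloor\epsilon^{\delta-1}/\bar p\rfloor$ further steps, stopping at $\tau$ or on leaving this interval. The expected total movement of $t$ is $O(\epsilon^\delta)$, so leaving has vanishing probability. These steps add at most $\epsilon^4$ to $\epsilon^5\sum p_n$, so by (22) reaching $\tau=T_k$ also has vanishing probability.

Hence $T_k\ge\lfloor\epsilon^{\delta-1}/\bar p\rfloor$ with probability tending to one. Letting $\delta\to0$, $k'\to k$, and $\beta\to\kappa_c/k$ proves (26).

*The distance.* Let $\kappa^{(\gamma)}=\min\{\kappa_c(\gamma-1)/4,\kappa_*\}$, and now take $\bar\kappa=\kappa^{(\gamma)}+1$ and $\bar\gamma=\gamma+1$. The following statements hold with probability tending to one.

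For $\kappa_c<k<\kappa^{(\gamma)}$, (26) gives $T_k\le N/L$. Lemma 2 then keeps $\kappa_n\ge(1-\delta)k$ from $T_k$ to $\tau$, for any fixed $\delta>0$. For $k>\kappa^{(\gamma)}$ we have $T_k>N$. This follows from (26) if $\kappa^{(\gamma)}<\kappa_*$, and from the case $D\le-\delta$ of Lemma 2 otherwise. Thus $\tau>N$, and $\kappa_n\to\kappa^{(\gamma)}$ in probability, uniformly on $N/L\le n\le N$. This proves (11).

*The error.* Let $\Pi$ be a vague limit point of the subprobability measures
$$N^{-1}E\sum_{n_1\le n<\min(N,\tau)}\delta_{t_n}.$$
Sum (19) for $f\in C_c^1(\mathbb R)$ and take expectations. The left side is bounded and $\epsilon N\to\infty$, so $\int p\,A_{\kappa^{(\gamma)}}f\,d\Pi=0$. By Theorem 1, $p\Pi=c_0\nu_{\kappa^{(\gamma)}}$ for some $c_0\ge0$.

Since $\Pi(\mathbb R)\le1$ and $Z(\kappa^{(\gamma)})=\infty$, we must have $c_0=0$, and so $\Pi=0$. By (25), $0\le\frac12-e_n\le Cp(t_n)$, and $p$ vanishes at infinity. The average error therefore tends to $1/2$. ∎
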